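# Saturation of sigmoidal networks with integer thresholds, and the number of neurons needed to overcome it

Claude

*Autonomous unpublished manuscript*

**Abstract** We study best uniform approximation on $[a,b]$ by the networks $c+\sum_{|k|\le N}c_k\sigma(wx-k)$, with unrestricted coefficients, as $w\to+\infty$ and $N-w\max\{|a|,|b|\}\to+\infty$. For the logistic, hyperbolic tangent and Gompertz functions, the error for a nonconstant $f\in C^1$ is asymptotic to $\kappa\|f'\|_\infty/w$, with an explicit $\kappa>0$, whenever $N=e^{o(w)}$. We find the exact exponential growth of $N$ at which this saturation disappears. For the logistic function, it is $N=e^{(b-a)w/4+o(w)}$. These results follow from a theorem for a class of Pólya frequency functions: under a tail condition, the neurons centred outside the interval remove the first-order error exactly on two boundary layers, whose widths are Müntz sums. Throughout this class, saturation persists for $N=o(w^2)$, and the exponent 2 is optimal.

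**Keywords** Sigmoidal functions · Neural networks approximation · Saturation · Lower bounds · Pólya frequency functions · Müntz polynomials

**Mathematics Subject Classification** 41A25 · 41A30 · 41A40 · 41A44

## 1 Introduction

In this paper, we determine the accuracy that can be reached on an interval $[a,b]$ by neural networks (NNs) of the form

$$c+\sum_{k=-N}^{N}c_k\,\sigma(wx-k),\qquad \sigma(x):=\int_{-\infty}^x\phi(t)\,dt. \tag{I}$$

We denote by $E_{w,N}(f)$ the uniform distance on $[a,b]$ between $f$ and the space of all functions (I).

Costarelli and Spigler [4, Theorem 5.4] constructed such NNs, with $N>w\max\{|a|,|b|\}$, for a class containing the logistic, hyperbolic tangent and Gompertz functions. For $f\in\mathrm{Lip}(\nu)$, $0<\nu\le1$, their error is $\mathcal O(w^{-\nu})$ plus a truncation term. We ask how much can be gained from better coefficients, smoother functions and more neurons.

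For the logistic function, the answer is as follows. Let $N-w\max\{|a|,|b|\}\to+\infty$ and $(\log N)/w\to\tau$. If $\tau<(b-a)/4$, then

$$\lim_{w\to+\infty}w\,E_{w,N}(f)=\kappa\max_{a+2\tau\le x\le b-2\tau}|f'(x)|,\qquad f\in C^1[a,b], \tag{II}$$

with an explicit $\kappa>0$. If $\tau>(b-a)/4$, then $E_{w,N}(f)=\mathcal O(w^{-r})$ for every $r\in\mathbb N^+$ and $f\in C^r[a,b]$. Thus the order $1/w$ can be improved, but even for $f(x)=x$ this takes exponentially many neurons.

Saturation and inverse theorems are known for particular NN operators, see [3,5]. They do not concern arbitrary coefficients. On the whole line, first-order saturation in $L^2$ is explained by the theory of shift-invariant spaces [6], and the smallness of $\kappa$ is an instance of approximate approximation [10]. That theory does not settle our problem. Indeed, for fixed $w$, the logistic neurons are the rational functions $u/(u+e^k)$ of $u=e^{wx}$, and their span over $k\in\mathbb Z$ is dense in $C[a,b]$. A lower bound must therefore control cancellations among distant neurons with very large coefficients.

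Centres outside the domain were studied for Gaussians by Adcock, Huybrechs and Piret [1], who obtained upper bounds containing a saturation term. For logistic NNs with free weights and thresholds, higher orders are possible, and lower bounds follow from the Vapnik–Chervonenkis dimension, see [7]. Dimension arguments give bounds which decrease like a power of $N$, for specially chosen functions. The bound in (II) holds for each $f\in C^1$, has the exact constant, and does not change as $N$ grows from order $w$ to $e^{o(w)}$. To our knowledge, neither this bound nor the transition was previously known.

Our main tool is Smith's comparison theorem for Descartes systems [13]. It allows us to replace an ill-conditioned system of orthogonality conditions by a count of sign changes. We combine it with the Blaschke product technique which is classical for Müntz polynomials, see [2].

Section 2 contains the preliminaries. Upper and lower bounds are proved in Sects. 3 and 4, and are applied to specific sigmoidal functions in Sect. 5.

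## 2 Sigmoidal functions generated by Pólya frequency functions

We write $\phi_t:=\phi(\cdot-t)$, $\sigma_t:=\sigma(\cdot-t)$, $\sigma_{-\infty}:=1$ and $D:=d/dy$. In estimates, $C$ and $c$ denote positive constants independent of $w$ and $N$.

**Definition 2.1** A continuous probability density $\phi$ belongs to the class $\mathcal P$ if $\int e^{-sy}\phi(y)\,dy=1/\Psi(s)$ in a strip around the imaginary axis, where

$$\Psi(s)=e^{-\gamma s^2+\delta s}\prod_{j\ge1}(1+a_js)e^{-a_js}\,(1-b_js)e^{b_js}.$$

Here $\gamma\ge0$, $\delta\in\mathbb R$, and the sequences $(a_j)$, $(b_j)$ are nonnegative, nonincreasing and square summable. We require that $\gamma>0$ or $\sum_j(a_j+b_j)=+\infty$.

Such a $\phi$ is smooth, and it decays exponentially together with its derivatives [9,11]. Its Fourier transform $\widehat\phi(v)=1/\Psi(iv)$ has no real zeros. By the theorem of Schoenberg and Whitney [12],

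$$\det[\phi(y_i-t_j)]_{i,j=1}^n>0\qquad(y_1<\dots<y_n,\quad t_1<\dots<t_n). \tag{1}$$

In particular, $\phi$ is positive and log-concave. It is the density of

$$X=\delta+\sqrt{2\gamma}\,\xi_0+\sum_{j\ge1}a_j(\xi_j-1)-\sum_{j\ge1}b_j(\xi_j'-1), \tag{2}$$

where the variables are independent, $\xi_0$ is standard normal, and the others are exponential with mean 1.

Let $Y$ be any centred variable of the form (2). Multiplying the transforms of its summands gives

$$\mathbb Ee^{\lambda Y}\le e^{\lambda^2\operatorname{Var}Y},\qquad |\mathbb Ee^{i\omega Y}|\ge e^{-\omega^2\operatorname{Var}Y/2}, \tag{3}$$

for real $\omega$ and for $|\lambda|\max_j\{a_j,b_j\}\le1/2$, the maximum being over the coefficients of $Y$. Here we used $-x-\log(1-x)\le x^2$ for $|x|\le1/2$. We fix $\lambda_0>0$ with $\lambda_0\max\{a_1,b_1\}\le1/2$.

As in [4], set $\psi:=\sigma(\cdot+1)-\sigma$, so that $\sum_k\psi(y-k)=1$. Define

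$$p(y):=\sum_{k\in\mathbb Z}(k-y)\psi(y-k),\qquad \kappa:=\tfrac12(\max p-\min p). \tag{4}$$

The function $p$ is 1-periodic, and

$$p'(y)=\sum_{k\in\mathbb Z}\phi(y-k)-1=\sum_{n\ne0}\widehat\phi(2\pi n)e^{2\pi iny}. \tag{5}$$

Hence $\kappa>0$. This constant measures the failure of the partition of unity condition $(\varphi2)$ of [4].

Let $Z,T$ be finite sets not containing $t\in\mathbb R$. We say that $Z$ is *closer to $t$ than $T$* if, on each side of $t$, the set $Z$ has at least as many points as $T$, and its $j$-th point counted from $t$ is no farther from $t$ than the $j$-th point of $T$. The next lemma is the $L^2$ form of the comparison theorem in [13]. We include a proof for completeness.

**Lemma 2.2** *Let $k_t=\phi_t$, $t\in\mathbb R$, on any nondegenerate interval, or $k_t=\sigma_t$, $t\in[-\infty,+\infty)$, on a bounded one. Let $d(t;T)$ be the $L^2$ distance on this interval from $k_t$ to $\operatorname{span}\{k_s:s\in T\}$. If $Z$ is closer to $t$ than $T$, then $d(t;Z)\le d(t;T)$.*

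*Proof* By (1), the functions $k_t$ are linearly independent. The kernel $\sigma(y-t)$ is the composition of $\phi(z-t)$ with $\mathbf 1_{z\le y}$, and both have nonnegative ordered minors. By the Cauchy–Binet formula, the Gram kernel $\langle k_s,k_t\rangle$ has nonnegative ordered minors in both cases.

It suffices to move one point at a time, starting with those nearest to $t$. Let $T=T'\cup\{s\}$, and let $z\notin T'$ lie strictly between $t$ and $s$. For $x\notin T'$, let $e_x$ be the component of $k_x$ orthogonal to $\{k_v:v\in T'\}$, multiplied by $(-1)^{\#\{v\in T':v>x\}}$. By the Schur complement formula, each ordered minor of $\langle e_x,e_y\rangle$ is an ordered minor of the Gram kernel divided by the Gram determinant of $T'$. Therefore

$$0\le\langle e_t,e_s\rangle\|e_z\|^2\le\langle e_t,e_z\rangle\langle e_z,e_s\rangle\le\langle e_t,e_z\rangle\|e_z\|\|e_s\|.$$

Since $d(t;T'\cup\{x\})^2=\|e_t\|^2-\langle e_t,e_x\rangle^2/\|e_x\|^2$, replacing $s$ by $z$ does not increase the distance. □

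We also need some test functions. For $\mu\in L^1(\mathbb R)$, put

$$H\mu(s):=\int_{\mathbb R}\mu(y)\sigma(y-s)\,dy.$$

Let $\mathsf P$ be the orthogonal projection of $L^2(\mathbb R)$ onto the closed span of the $\psi(\cdot-k)$, $k\in\mathbb Z$, and set

$$u_t:=(\sigma_t-\sigma_0)-\mathsf P(\sigma_t-\sigma_0),\qquad t\in\mathbb R.$$

**Lemma 2.3** *(i) We have $u_t=\sigma_t-\sigma_0-\sum_ke_k\psi(\cdot-k)$, and $e_k$, $u_t$, $Hu_t$ all decay exponentially. Moreover, $\int u_t=0$, $Hu_t=0$ on $\mathbb Z$, and $Hu_t(t)=\|u_t\|_2^2$.*

*(ii) For each $q\in\mathbb N^+$, there are functions $v_z$, $z\in q^{-1}\mathbb Z$, such that $\int v_z=0$, $|v_z(y)|\le Ce^{-c|y-z|}$, and $Hv_z(z')=\delta_{zz'}$ for $z'\in q^{-1}\mathbb Z$.*

*(iii) Let $h$ be measurable, with $|h(y)|\le C(1+|y|)$ and $\int hu_t=0$ for all $t$. Then $h=\sum_kc_k\psi(\cdot-k)$ a.e., with $c_k=\mathcal O(1+|k|)$. If $h$ is bounded, so is $(c_k)$.*

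*Proof* Let $\psi_q:=\sigma(\cdot+1/q)-\sigma$. Its Fourier transform does not vanish on $[-\pi q,\pi q]$. Thus $\sum_n|\widehat{\psi_q}(v+2\pi qn)|^2$ is positive. Its Fourier coefficients decay exponentially, and so do those of its reciprocal. Consequently, the translates $\psi_q(\cdot-z)$, $z\in q^{-1}\mathbb Z$, form a Riesz sequence, whose dual basis $\widetilde\psi_q(\cdot-z)$ has an exponentially decaying generator. We also have

$$\sigma_z=\sum_{z'\in q^{-1}\mathbb Z,\ z'>z}\psi_q(\cdot-z'),\qquad 1=\sum_{z'\in q^{-1}\mathbb Z}\psi_q(\cdot-z').$$

With $q=1$, these facts give (i); the decay of $Hu_t$ at $-\infty$ uses $\int u_t=0$. They give (ii) with $v_z:=\widetilde\psi_q(\cdot-z-1/q)-\widetilde\psi_q(\cdot-z)$.

For (iii), put $c_k:=\int h\,\widetilde\psi_1(\cdot-k)$ and $h_0:=h-\sum_kc_k\psi(\cdot-k)$. The kernel of $\mathsf P$ is symmetric and decays exponentially off the diagonal. Hence $\int h_0(\sigma_t-\sigma_0)=\int hu_t=0$. Differentiating gives $\int h_0\phi_t=0$ for all $t$. Since $h_0$ is tempered and $\widehat\phi$ has no real zeros, $h_0=0$ a.e. □

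## 3 Upper bounds and boundary layers

Fix $\phi\in\mathcal P$, and introduce the Müntz sums

$$A_N:=2\sum_{j\le N}a_j,\qquad B_N:=2\sum_{j\le N}b_j.$$

Square summability gives $A_N+B_N=o(\sqrt N)$. In Sects. 3 and 4, we let $w\to+\infty$ along a sequence, with $N=N(w)$ such that

$$N-w\max\{|a|,|b|\}\to+\infty,\qquad A_N/w\to\alpha,\qquad B_N/w\to\beta, \tag{6}$$

where $\alpha,\beta\in[0,+\infty]$. In particular, $w=\mathcal O(N)$. We call a quantity *negligible* if it is $\mathcal O(e^{-cw})$ for some $c>0$. Multiplication by a power of $w$ preserves this property.

**Lemma 3.1** *If $f\in C^1[a,b]$, then $\limsup wE_{w,N}(f)\le\kappa\|f'\|_\infty$. If $f\in\mathrm{Lip}(\nu)$, $0<\nu\le1$, then $E_{w,N}(f)=\mathcal O(w^{-\nu})$.*

*Proof* Extend $f$ to a compactly supported function of the same class. With $p_0:=(\max p+\min p)/2$, set

$$g(x):=\sum_kf\Big(\frac{k-p_0}{w}\Big)\psi(wx-k).$$

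If $f\in C^1$, Taylor's formula gives $w(g-f)(x)=f'(x)(p(wx)-p_0)+o(1)$ uniformly. If $f\in\mathrm{Lip}(\nu)$, then $g-f=\mathcal O(w^{-\nu})$.

Summation by parts gives $g=\sum_kc_k\sigma(w\cdot-k)$ with $c_k=\mathcal O(w^{-\nu})$, where $\nu=1$ in the first case. Replace the neurons with $k>N$ by 0, and those with $k<-N$ by 1. By (6) and the decay of $\phi$, this changes $g$ on $[a,b]$ by $o(w^{-\nu})$. □

We now show that $n$ translates placed to the right of a half-line can reproduce translates centred up to depth about $B_n$ inside it.

**Lemma 3.2** *Let $b_n>0$, $t<t_1<\dots<t_n$ and $L\in\mathbb R$. Then*

$$\operatorname{dist}_{L^2(-\infty,L)}\big(\phi_t,\operatorname{span}\{\phi_{t_1},\dots,\phi_{t_n}\}\big)\le Ce^{-\lambda_0(t+B_n-L)/2},$$

*where $C$ depends only on $\phi$.*

*Proof* Let $\phi^{[n]}\in\mathcal P$ have Laplace transform

$$\frac1{\Psi(s)}\prod_{j\le n}\frac{1-b_js}{1+b_js}.$$

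Thus $b_1,\dots,b_n$ are moved to the list of the $a_j$. The variance is unchanged, and the mean becomes $\delta+B_n$. We claim that the distance is at most $\|\phi^{[n]}_t\|$, all norms being taken in $L^2(-\infty,L)$.

By log-concavity, $(\log\phi)'(y)$ increases to a limit as $y\to-\infty$. This limit is the right abscissa of convergence of the Laplace transform. Since $\phi>0$, that abscissa is the first positive pole, $1/b_1$. By dominated convergence,

$$\phi(y-s)/\phi(L-s)\to e^{(y-L)/b_1}\quad\text{in }L^2(-\infty,L),\qquad s\to+\infty.$$

By Lemma 2.2, we may send $t_n$ to $+\infty$. Hence the distance is at most $\|F\|$ for every function

$$F=\phi_t-\sum_{j<n}c_j\phi_{t_j}-c_ne^{y/b_1}.$$

Set $G:=\phi^{[1]}_t-\sum_{j<n}c_j\phi^{[1]}_{t_j}$. Then $(1-b_1D)F=(1+b_1D)G$, that is, $F-G=b_1(F+G)'$. Multiplying by $F+G$ and integrating, we obtain

$$\|F\|^2-\|G\|^2=\tfrac12b_1\big(F(L)+G(L)\big)^2.$$

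Choose $c_n$ so that the right-hand side vanishes. The distance is then at most the corresponding distance for $\phi^{[1]}$ and $t_1,\dots,t_{n-1}$. The claim follows by induction.

Finally, $|\widehat{\phi^{[n]}}|=|\widehat\phi|$, so that $\|\phi^{[n]}\|_\infty\le C$. By (3) and Markov's inequality,

$$\|\phi^{[n]}_t\|^2\le C\int_{-\infty}^{L-t}\phi^{[n]}(y)\,dy\le Ce^{-\lambda_0(t+B_n-L)}.\qquad\square$$

**Theorem 3.3** *Let $\phi\in\mathcal P$, and assume (6).*

*(i) If $\alpha+\beta\le b-a$ and $f\in C^1[a,b]$, then*

$$\limsup wE_{w,N}(f)\le\kappa\max_{[a+\alpha,\,b-\beta]}|f'|.$$

*(ii) If $\alpha+\beta>b-a$, then $E_{w,N}(f)=\mathcal O(w^{-r})$ for every $r\in\mathbb N^+$ and $f\in C^r[a,b]$.*

*Proof* Let $U:=(-\infty,a+\alpha)\cup(b-\beta,+\infty)$, where the first half-line is omitted if $\alpha=0$, and the second if $\beta=0$. Let $V:=\operatorname{span}\{1,\sigma_k:|k|\le N\}$.

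We first show that the uniform distance on $[wa,wb]$ from $\sigma_t$ to $V$ is negligible, uniformly for $t/w$ in a compact subset of $U$. Reflection interchanges the $a_j$ and the $b_j$. We may therefore assume that $\beta>0$ and that $t/w$ lies in a compact subset of $(b-\beta,M)$, with $M>0$. Then all $b_j$ are positive and $N/w\to+\infty$.

There are $n=N-\mathcal O(w)$ integers in $(Mw,N]$, and $B_n\ge B_N-B_{N-n}=B_N-o(w)$. Hence $t+B_n-wb\ge cw$ for large $w$. By Lemma 3.2, the translates at these integers approximate $\phi_t$ in $L^2(wa,wb)$ with negligible error. Integrating from $wa$ proves the assertion.

Next, we show that

$$E_{w,N}(f)=\mathcal O(w^{-r})\quad\text{if }f\in C^r(\mathbb R)\text{ and }f'\text{ has compact support in }U. \tag{7}$$

Let $F:=f(\cdot/w)$, let $\Psi_r$ be the Taylor polynomial of $\Psi$ of degree $r-1$, and put $\rho:=\Psi_r(D)F$. The operator $\phi*\Psi_r(D)$ reproduces polynomials of degree less than $r$. Taylor's formula therefore gives $\|\phi*\rho-F\|_\infty=\mathcal O(w^{-r})$. Moreover,

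$$\phi*\rho=\rho(-\infty)+\int\rho'(t)\,\sigma_t\,dt,$$

where $\|\rho'\|_1=\mathcal O(1)$ and $\operatorname{supp}\rho'\subset w\operatorname{supp}f'$. Thus $\phi*\rho$ has negligible distance from $V$, and (7) follows.

In case (ii), $[a,b]\subset U$, so $f$ has an extension to which (7) applies.

In case (i), $[a,b]\setminus U=[a+\alpha,b-\beta]=:J$. Given $\varepsilon>0$, choose a smooth $f_2$, with $f_2'$ compactly supported in $U$, such that $|f'-f_2'|\le\max_J|f'|+\varepsilon$ on $[a,b]$. Apply Lemma 3.1 to $f-f_2$, and (7) with $r=2$ to $f_2$. □

## 4 Lower bounds for arbitrary coefficients

In this section we assume, in addition to (6), that

$$\alpha+\beta<b-a,\qquad R_N:=\Big(2\gamma N+N\sum_{j>N/2}(a_j^2+b_j^2)\Big)^{1/2}=o(w). \tag{8}$$

Fix $x_0\in(a+\alpha,b-\beta)$, and put $k_0:=\lfloor wx_0\rfloor$. The substitution $y=wx-k_0$ maps $[a,b]$ onto an interval $I=[-L_-,L_+]$. Choose $\varepsilon>0$ so small that $K:=\lfloor\varepsilon w\rfloor$ satisfies, for large $w$,

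$$L_-\ge A_N+8K,\qquad L_+\ge B_N+8K. \tag{9}$$

The quantities $|I|$, $A_N$ and $B_N$ are all $\mathcal O(K)$. The following estimate is the main step. It uses no information on the coefficients of the network, or on its size outside $I$.

**Lemma 4.1** *Fix $t\in\mathbb R$. For all large $w$, every set $\Lambda$ of at most $2N+1$ integers, and every $g\in\operatorname{span}\{1,\sigma_k:k\in\Lambda\}$, we have*

$$\Big|\int_Ig\,u_t\Big|\le Ce^{-cw}\|g\|_{L^2(I)},$$

*with $C,c$ independent of $\Lambda$ and $g$.*

*Proof* We may assume $u_t\ne0$, so that $t\notin\mathbb Z$, and also $K>|t|$. We shall construct a small perturbation $\mu$ of $u_t$, supported in $I$, for which $H\mu$ has enough zeros to apply Lemma 2.2.

*Step 1: Orthogonality to Müntz polynomials.* Put

$$Q(s):=\prod_{j\le N}(1+a_js)(1-b_js),\qquad \mathcal M:=\ker DQ(D)=\mathbb R\oplus\mathcal M_+\oplus\mathcal M_-,$$

where $\mathcal M_+:=\ker\prod_{j\le N}(1-b_jD)$ and $\mathcal M_-:=\ker\prod_{j\le N}(1+a_jD)$.

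For $P\in\mathcal M_+$, the transform $h(s):=\int_{-\infty}^0P(y)e^{-sy}dy$ is a proper rational function with denominator $\prod_{j\le N}(1-b_js)$. Hence

$$\widetilde h(s):=h(s)\prod_{j\le N}\frac{1-b_js}{1+b_js}$$

belongs to the Hardy space $H^2$ of the right half-plane, and $|\widetilde h|=|h|$ on the imaginary axis. On the line $\operatorname{Re}s=\lambda_0$,

$$|h|\le|\widetilde h|\prod_{j\le N}\frac{1+\lambda_0b_j}{1-\lambda_0b_j}\le Ce^{\lambda_0B_N}|\widetilde h|.$$

Plancherel's theorem now gives

$$\|e^{-\lambda_0y}P\|_{L^2(-\infty,0)}\le Ce^{\lambda_0B_N}\|P\|_{L^2(-\infty,0)}. \tag{10}$$

Let $I':=[-L_-+4K,L_+-4K]$. Take $P=P_0+P_++P_-\in\mathcal M$ with $\|P\|_{L^2(I')}=1$, and set

$$n_+:=\|P_+\|_{L^2(-\infty,L_+-4K)},\qquad n_-:=\|P_-\|_{L^2(-L_-+4K,+\infty)},\qquad n:=n_++n_-.$$

By (9), (10), translation and reflection, there is a negligible $\eta$ such that

$$\|P_+\|_{L^2(-\infty,3K)}\le\eta n_+,\qquad\|P_-\|_{L^2(-3K,+\infty)}\le\eta n_-.$$

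Restriction to $[-3K,3K]$ yields $|P_0|\sqrt{6K}\le1+\eta n$. Splitting each half-line at 0 yields

$$n_\pm\le1+|P_0||I'|^{1/2}+\eta n\le C(1+\eta n).$$

Thus $n\le C$ for large $w$, and

$$|P_0|\le C,\qquad\|P-P_0\|_{L^2(-3K,3K)}\le C\eta. \tag{11}$$

Let $\mathcal A$ be the orthogonal complement of $\mathcal M$ in $L^2(I')$, its elements being extended by zero. Let $\Pi v$ be the orthogonal projection of $v|_{I'}$ onto $\mathcal A$.

Suppose that $\int v=0$ and $|v(y)|\le Ce^{-c|y-z|}$, with $|z|\le2K$. Outside $[-3K,3K]$, the $L^1$ and $L^2$ norms of $v$ are negligible. By (11), $\int_{I'}vP$ is then negligible, uniformly over the unit sphere of $\mathcal M$. Consequently,

$$\|\Pi v-v\|_1+\|\Pi v-v\|_2\quad\text{is negligible, uniformly in }z. \tag{12}$$

*Step 2: Two intervals on which $H\mu$ is very small for $\mu\in\mathcal A$.* Split (2) as $X=X_1+m+Y$, where

$$X_1:=\sum_{j\le N}(a_j\xi_j-b_j\xi_j'),\qquad m:=\delta+\tfrac12(B_N-A_N).$$

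The variable $Y$ is centred and independent of $X_1$. Its variance is at most $R_N^2/N$, and the coefficients of its exponential summands are at most $\sqrt2R_N/N$. By (8), we may use (3) with $\lambda=\pm(M+1)N/K$, for any fixed $M>0$ and large $w$. Since $\lambda^2\operatorname{Var}Y=o(N)$, we get

$$\epsilon_w:=\mathbb P(|Y|\ge K)=\mathcal O(e^{-MN})\qquad\text{for every }M>0. \tag{13}$$

Let $S$ be the distribution function of $X_1$, and put $H_1\mu(s):=\int\mu(y)S(y-s)\,dy$. Then $DQ(D)S$ is the Dirac mass at 0, and

$$H\mu(s-m)=\mathbb E\,H_1\mu(s+Y). \tag{14}$$

If $s\notin I'$, the restriction of $S(\cdot-s)$ to $I'$ belongs to $\mathcal M$. Hence $H_1\mu$ vanishes outside $I'$ when $\mu\in\mathcal A$. The intervals

$$W_+:=[L_+-3K,L_+-2K],\qquad W_-:=[-L_-+2K,-L_-+3K]$$

are at distance $K$ from $I'$. With $W:=W_+\cup W_-$, (14) gives

$$|H\mu(s-m)|\le\epsilon_w\|\mu\|_1,\qquad\mu\in\mathcal A,\quad s\in W. \tag{15}$$

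By (9), there is a fixed integer $q\ge3$ such that, for large $w$,

$$W_+-m\subset(2K,qK],\qquad W_--m\subset[-qK,-2K). \tag{16}$$

*Step 3: An oscillating perturbation.* Put $\ell:=K/(4N+4)$ and $\omega:=\pi/\ell$. We use a standard cutoff construction [8, Sect. 1.4]. Let $\chi$ be the indicator of the $3K/2$-neighbourhood of $W$, convolved $2N+2$ times with the uniform density on $[-\ell,\ell]$. Then $\chi\in C^{2N+1}$ is supported in $I$, takes values in $[0,1]$, and equals 1 on the $K$-neighbourhood of $W$. Also, $|\chi^{(j)}|\le\ell^{-j}$ for $j\le2N+1$. Define

$$\zeta(y):=\chi(y)\cos\omega y,\qquad\mu_*:=-DQ(-D)\zeta.$$

Since $|\zeta^{(j)}|\le(5/\ell)^j$ for $j\le2N+1$, there is a constant $C_1$ such that

$$\|\mu_*\|_2\le|I|^{1/2}\,\frac5\ell\,\exp\Big(\frac{5(A_N+B_N)}{2\ell}\Big)\le e^{C_1N}. \tag{17}$$

Integration by parts gives $H_1\mu_*=\zeta$. By (14),

$$H\mu_*(s-m)=\operatorname{Re}\big(e^{i\omega s}\,\mathbb Ee^{i\omega Y}\big)+\mathcal O(\epsilon_w),\qquad s\in W. \tag{18}$$

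By (3) and (8), for large $w$,

$$|\mathbb Ee^{i\omega Y}|\ge\exp(-CNR_N^2/K^2)\ge e^{-N}. \tag{19}$$

*Step 4: The zeros.* Let

$$Z_0:=(\mathbb Z\cap[-K,K])\cup\{z\in q^{-1}\mathbb Z:K<|z|\le2K\}.$$

With $v_z$ as in Lemma 2.3 (ii), set

$$\mu:=\Pi u_t+e^{-(C_1+1)N}\mu_*-\sum_{z\in Z_0}d_z\,\Pi v_z.$$

We choose the $d_z$ so that $H\mu=0$ on $Z_0$. This is a square system of size $\mathcal O(w)$. By (12), its matrix differs from the identity by uniformly negligible entries. Its right-hand side is negligible by Lemma 2.3 (i), (12) and (17). It therefore has a negligible solution. Thus $\mu$ is supported in $I$, and

$$\|\mu-u_t\|_1+\|\mu-u_t\|_2\quad\text{is negligible}. \tag{20}$$

By (15), (18) and (19), the function $H\mu(s-m)$ on $W$ is a sinusoid of half-period $\ell$ and amplitude at least $e^{-(C_1+2)N}$, up to an error $\mathcal O(\epsilon_w)$. By (13), this error is eventually smaller than the amplitude. Each $W_\pm$ has length $(4N+4)\ell$. Hence $H\mu$ has at least $2N+2$ zeros in each of $W_\pm-m$. Let $Z$ consist of $Z_0$ and $2N+2$ zeros from each of these intervals.

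Put $T:=\Lambda\cup\{-\infty\}\cup(\mathbb Z\cap[-K,K])$. We check that $Z$ is closer to $t$ than $T$. The two sets agree on $[-K,K]$. On either side beyond this interval, $T$ has at most $2N+2$ points, and the $j$-th has modulus at least $K+j$. By (16), the $j$-th point of $Z$ there has modulus $K+j/q$ if $j\le qK$, and at most $qK$ otherwise. In both cases this is at most $K+j$.

*Step 5: Conclusion.* The function $\mu$ is orthogonal in $L^2(I)$ to every $\sigma_z$, $z\in Z$. Lemma 2.2, Lemma 2.3 (i) and (20) give

$$d(t;T)\ge d(t;Z)\ge\frac{|H\mu(t)|}{\|\mu\|_2}\ge\|u_t\|_2-Ce^{-cw}.$$

Let $V_T:=\operatorname{span}\{\sigma_s:s\in T\}\subset L^2(I)$. Truncating the series in Lemma 2.3 (i) at $|k|<K$ shows that $u_t-\sigma_t$ has negligible distance from $V_T$. Thus

$$\operatorname{dist}_{L^2(I)}(u_t,V_T)\ge\|u_t\|_{L^2(I)}-Ce^{-cw}.$$

By Pythagoras' theorem, the projection of $u_t|_I$ onto $V_T$ has negligible norm. Since $g\in V_T$, the lemma follows. □

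We can now prove the lower bounds.

**Theorem 4.2** *Let $\phi\in\mathcal P$, assume (6) and (8), and let $x_0\in(a+\alpha,b-\beta)$.*

*(i) If $f\in C[a,b]$ is differentiable at $x_0$, then $\liminf wE_{w,N}(f)\ge\kappa|f'(x_0)|$.*

*(ii) If $f(x)=|x-x_0|^\nu$, $0<\nu\le1$, then $\liminf w^\nu E_{w,N}(f)>0$.*

*(iii) For every $f\in C^1[a,b]$,*

$$\lim wE_{w,N}(f)=\kappa\max_{[a+\alpha,\,b-\beta]}|f'|.$$

*All three statements remain true if the $2N+1$ thresholds in (I) may be chosen freely in $\mathbb Z$, depending on $f$ and $w$.*

*Proof* In case (i), put $\nu=1$. Suppose that, along a subsequence, NNs $g_w$ with at most $2N+1$ integer thresholds satisfy $w^\nu\|f-g_w\|_\infty\to E<+\infty$. For $y\in I$ and $x=(y+k_0)/w$, set

$$h_w(y):=w^\nu(f(x)-f(x_0)),\qquad e_w(y):=w^\nu(f(x)-g_w(x)),$$

and extend both functions by zero. On $I$, the difference $h_w-e_w$ is a network as in Lemma 4.1, with $L^2$ norm $\mathcal O(w^{3/2})$. Hence $\int(h_w-e_w)u_t\to0$ for each $t$.

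Pass to a further subsequence on which $wx_0-k_0\to\theta$ and $e_w\to e$ weak-star in $L^\infty(\mathbb R)$. Then $\|e\|_\infty\le E$. Also, $|h_w(y)|\le C(1+|y|)$ and $h_w\to h$ pointwise, where $h(y)=f'(x_0)(y-\theta)$ in case (i), and $h(y)=|y-\theta|^\nu$ in case (ii). Therefore

$$\int(h-e)\,u_t=0,\qquad t\in\mathbb R. \tag{21}$$

In case (ii), if $E=0$, Lemma 2.3 (iii) would make $|y-\theta|^\nu$ a smooth function. This proves (ii).

In case (i), both the constants and $y+p(y)=\sum_kk\,\psi(y-k)$ are orthogonal to every $u_t$. By (21), so is $e+f'(x_0)p$. Lemma 2.3 (iii) gives a bounded sequence $(c_k)$ with

$$e+f'(x_0)p=\sum_kc_k\psi(\cdot-k)\quad\text{a.e.}$$

Average this identity over the shifts by $1,\dots,n$. Along a subsequence of $n$, the averages $n^{-1}\sum_{j=1}^nc_{k+j}$ converge to a number $c_*$ independent of $k$. Since $p$ is periodic and $\sum_k\psi(\cdot-k)=1$, we obtain

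$$E\ge\|c_*-f'(x_0)p\|_\infty\ge\kappa|f'(x_0)|.$$

This proves (i). Statement (iii) follows from (i) and Theorem 3.3 (i). □

## 5 Applications to specific sigmoidal functions

Throughout this section, $w\to+\infty$ and $N-w\max\{|a|,|b|\}\to+\infty$. We say that *full saturation* holds if all of the following are true:

- $wE_{w,N}(f)\to\kappa\|f'\|_\infty$ for every $f\in C^1[a,b]$.
- For absolutely continuous $f$, the error $E_{w,N}(f)$ is $\mathcal O(1/w)$ exactly when $f$ is Lipschitz, and $o(1/w)$ exactly when $f$ is constant.
- $E_{w,N}(|\cdot-x_0|^\nu)\asymp w^{-\nu}$ for $a<x_0<b$ and $0<\nu\le1$.

By Lemma 3.1 and Theorem 4.2, full saturation holds whenever $A_N+B_N+R_N=o(w)$. For the second property, apply Theorem 4.2 (i) at almost every $x_0$.

**Corollary 5.1** *For every $\phi\in\mathcal P$, full saturation holds if $N=o(w^2)$. For each $d>2$, there is a $\phi\in\mathcal P$ such that full saturation holds if $N=o(w^d)$, while $N/w^d\to+\infty$ implies $E_{w,N}(f)=\mathcal O(w^{-r})$ for all $r\in\mathbb N^+$ and $f\in C^r[a,b]$.*

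*Proof* We always have $A_N+B_N+R_N=\mathcal O(\sqrt N)$. For the second assertion, take $\gamma=0$ and $a_j=b_j=j^{-1+1/d}$. Then $A_N$, $B_N$ and $R_N$ are all of order $N^{1/d}$. The criterion above and Theorem 3.3 (ii) give the two conclusions. □

We finally consider the three examples of [4, Sect. 5]. Their parameters follow from the product formulas for the sine and Gamma functions. In each case $\gamma=0$. For the Gompertz functions, $\vartheta,\lambda>0$.

| $\sigma(x)$ | $1/\Psi(s)$ | $a_j$ | $b_j$ | $J_\tau$ | $\tau_*$ |
|---|---|---|---|---|---|
| $(1+e^{-x})^{-1}$ | $\pi s/\sin\pi s$ | $1/j$ | $1/j$ | $[a+2\tau,b-2\tau]$ | $(b-a)/4$ |
| $(1+\tanh x)/2$ | $(\pi s/2)/\sin(\pi s/2)$ | $1/(2j)$ | $1/(2j)$ | $[a+\tau,b-\tau]$ | $(b-a)/2$ |
| $\exp(-\vartheta e^{-\lambda x})$ | $\vartheta^{-s/\lambda}\Gamma(1+s/\lambda)$ | $1/(\lambda j)$ | $0$ | $[a+2\tau/\lambda,b]$ | $\lambda(b-a)/2$ |

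**Theorem 5.2** *Let $\sigma$, $J_\tau$ and $\tau_*$ be as in one row of the table, and suppose that $(\log N)/w\to\tau\in[0,+\infty]$.*

*(i) If $\tau=0$, full saturation holds.*

*(ii) If $\tau<\tau_*$, then $wE_{w,N}(f)\to\kappa\max_{J_\tau}|f'|$ for every $f\in C^1[a,b]$. Moreover, $E_{w,N}(|\cdot-x_0|^\nu)\asymp w^{-\nu}$ for $x_0$ in the interior of $J_\tau$ and $0<\nu\le1$.*

*(iii) If $\tau>\tau_*$, then $E_{w,N}(f)=\mathcal O(w^{-r})$ for every $r\in\mathbb N^+$ and $f\in C^r[a,b]$.*

*Proof* In each row $R_N=\mathcal O(1)$. Since $\sum_{j\le N}1/j=\log N+\mathcal O(1)$, the endpoints of $J_\tau$ are $a+\alpha$ and $b-\beta$, and $\alpha+\beta=(b-a)\tau/\tau_*$. Apply Lemma 3.1 and Theorems 3.3 and 4.2. □

**Remark 5.3** For these three functions, the orders $w^{-\nu}$ in [4, Theorem 5.4] are therefore optimal among all NNs (I) when $\tau<\tau_*$. The constant, however, can be reduced considerably. For the operators $F_w^\phi$ of [4] and compactly supported $f\in C^1$, Taylor's formula gives

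$$w(F_w^\phi f-f)(x)=f'(x)(p(wx)+\delta)+o(1),$$

and $p+\delta$ has mean $1/2$. On the other hand, by (5), $\kappa$ differs from $|\widehat\phi(2\pi)|/\pi$ by at most $\sum_{n\ge2}|\widehat\phi(2\pi n)|/(\pi n)$. This gives $\kappa\approx3.4\cdot10^{-8}$ for the logistic function and $\kappa\approx3.25\cdot10^{-4}$ for the hyperbolic tangent. When $N=e^{o(w)}$, the explicit network of Lemma 3.1 attains this optimal constant.

**Remark 5.4** In the borderline case $\alpha+\beta=b-a$, we have proved only the upper bound of Theorem 3.3 (i). When $\gamma>0$, condition (8) restricts the lower bound to $N=o(w^2)$, and we do not determine the critical size of $N$ in that case.
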